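# Neural integrators with unknown feedback: An exact asymptotic tradeoff between ramping activity and decision performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Circuits that accumulate evidence through recurrent feedback fail when the feedback is slightly wrong. Cain et al. (2011) suspected that every remedy must give up information. We study all mechanisms at once in their model of mistuning. The evidence has constant strength and Gaussian noise, the feedback error is redrawn on each trial, and the circuit and its readout see only the sum of the two. The mechanism is otherwise arbitrary.

For Gaussian mistuning, we show that the viewing time lost on a trial equals an explicit measure of the persistence of the circuit's own activity. Our main result is the tradeoff that follows in the limit of long trials or small error rates. If the activity reproduces a fraction $f$ of the ideal ramp in mean square, the asymptotic efficiency of every readout is at most $1-3f/4$, however small the nonzero spread of the mistuning. In this limit a faithful integrator needs at least four times as long as an ideal observer. For every $f$, a circuit with a clock and four exact running sums attains the bound, and its activity does not depend on the mistuning at all. We also prove that, under Gaussian mistuning, activity that encodes the log odds of the choice forces an error floor.

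## 1 Introduction

In the standard account of perceptual decisions, a population of neurons adds up noisy evidence, and its activity ramps at a rate set by the stimulus (Gold and Shadlen, 2007). A recurrent circuit can do this if its feedback cancels its leak. Any imbalance makes the activity decay or grow exponentially, which is the fine-tuning problem (Seung, 1996).

Proposed remedies include bistable units (Koulakov et al., 2002; Goldman et al., 2003), derivative feedback (Lim and Goldman, 2013) and self-tuning (Moreau and Sontag, 2003; Gu and Lim, 2022). Cain et al. (2011) measured the cost of one remedy, a ratchet that discards weak inputs. They found that it loses little and recovers part of the performance lost to mistuning. They closed by doubting that any mechanism could be robust without ignoring information. Settling this requires a bound that covers mechanisms nobody has yet designed.

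Such a bound exists because mistuned feedback is added to the evidence before the circuit sees either. While activity is sustained, a feedback error looks like a stimulus. We compute the evidence lost to this confusion exactly, for every circuit and Gaussian mistuning (Theorem 1). At zero coherence, it follows that no mechanism tracks the integral better than a plain linear integrator, to leading order in the mistuning (Theorem 2). We then find the exact asymptotic tradeoff between the quality of the ramp and the quality of the decision (Theorems 3 and 4). Finally, we identify limitations of two familiar designs (Theorem 5).

## 2 Materials and methods

### 2.1 Model and task overview

The accumulated evidence is $Y_t=\mu t+B_t$, where $B$ is a standard Brownian motion. The task is to report the sign of $\mu$. The two signs are equally likely, and the readout may know $|\mu|$. In the *controlled duration* task the choice is made at a fixed time $T$. In the *reaction time* task it is made at an almost surely finite stopping time $\tau$. The error rate $\alpha$ and mean decision time $\langle\tau\rangle$ are averaged over the two signs.

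An ideal observer of $Y$ has error rate $\exp(-\mu^2T/2+o(T))$ in the first task. In the second, this observer needs mean time

$$T_0(\alpha)=\frac{1-2\alpha}{2\mu^2}\log\frac{1-\alpha}{\alpha} \tag{1}$$

(Wald, 1947; Bogacz et al., 2006).

### 2.2 Neural integrator circuit and feedback mistuning

Let $E_t$ be the circuit's activity relative to baseline, in units of evidence. A feedback error $\beta$ adds $\beta E_t$ to the input, so the circuit receives the *drive*

$$dU_t=dY_t+\beta E_t\,dt,\qquad U_0=0. \tag{2}$$

A *circuit* is any nonanticipating measurable rule $E_t=\mathcal E_t(U,\omega)$. The internal noise $\omega$ is independent of $B$ and $\beta$, and its law does not depend on $\mu$. The rule may use any number of hidden variables, nonlinearities, clocks or plastic weights. The linear integrator is $E=U$. We assume only that Equation (2) has a weak solution for all time, with $E$ locally bounded, for every $\mu$ and $\beta$.

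A *readout* may use the history $\mathcal F_t$ generated by $\omega$ and the drive up to time $t$. It therefore sees every internal variable, but has no separate copy of $Y$ or $\beta$.

As in Cain et al. (2011), $\beta$ is constant within a trial and redrawn between trials. Unless stated otherwise, $\beta\sim N(0,\sigma^2)$ with $\sigma>0$. We write $\Pr_\mu$ and $\langle\cdot\rangle_\mu$ for probabilities and means at strength $\mu$, including the average over $\beta$.

### 2.3 Correlated input and recurrent networks

Two further models reduce to Equation (2).

*Correlated input.* Cain et al. use an Ornstein–Uhlenbeck input, $\tau_I\,dI=-I\,dt+dY$. For a single signed accumulator, their ratchet rescales to $\dot E=g(I+\beta E)$, where $g(y)=y\mathbf 1_{|y|>R}$.

Consider any mechanism driven by $I+\beta E$, with $E_0=0$, $E$ locally Lipschitz, and $I_0$ independent of the stimulus. Put $F=E+\tau_I\dot E$ and include $I_0$ in $\omega$. Then

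$$\tau_I\,d(I+\beta E)+(I+\beta E)\,dt=dY+\beta F\,dt .$$

The mechanism is thus a circuit in our sense with activity $F$, and our results apply to $F$.

*Recurrent networks.* Let the rates $\mathbf r$ be any causal function of cumulative synaptic currents $\mathbf C$, where

$$d\mathbf C=(\mathbf W+\boldsymbol\Xi)\,\mathbf r\,dt+\mathbf b\,dY .$$

Assume these equations have a unique causal, locally bounded solution for each input. Let $E=\mathbf c^\top\mathbf r$ be any linear combination of the rates, and let the entries of $\boldsymbol\Xi$ be independent $N(0,\varsigma^2)$.

Orthogonal projection gives $\boldsymbol\Xi=\beta\,\mathbf b\mathbf c^\top+\boldsymbol\Xi^\perp$. Here $\beta$ is Gaussian with $\sigma=\varsigma/(|\mathbf b||\mathbf c|)$, and is independent of $\boldsymbol\Xi^\perp$. Hence

$$d\mathbf C=(\mathbf W+\boldsymbol\Xi^\perp)\,\mathbf r\,dt+\mathbf b\,dU .$$

With $\boldsymbol\Xi^\perp$ included in $\omega$, this is again a circuit. Our impossibility results therefore hold for such networks at any size and connectivity.

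### 2.4 Fidelity and efficiency

We measure the distance of the activity from the ideal ramp by

$$D_T=\frac{\int_0^T(E_t-\mu t)^2dt}{\int_0^T(\mu t)^2dt}.$$

A circuit has *fidelity at least* $f$ if $\limsup_{T\to\infty}D_T\le 1-f$ almost surely, for every $\mu\ne0$. Fidelity 1 holds, for example, if $E_t/t\to\mu$ despite the mistuning. For correlated input, $E$ and $F$ have the same fidelity whenever $\int_0^T\dot E^2dt=o(T^3)$.

For a given circuit, let $\alpha^*(T)$ be the least error rate of a readout at time $T$. Let $T^*(\alpha)$ be the infimum of $\langle\tau\rangle$ over readouts with error rate at most $\alpha$. The *efficiencies* in the two tasks are

$$\eta_{\rm CD}=\liminf_{T\to\infty}\frac{-\log\alpha^*(T)}{\mu^2T/2},\qquad \eta_{\rm RT}=\liminf_{\alpha\to0}\frac{T_0(\alpha)}{T^*(\alpha)}. \tag{3}$$

Both equal 1 for the ideal observer.

### 2.5 Mathematical methods

We use two standard results. First, suppose $dU=a_t(U)\,dt+dB$, and $\int_0^t a_s^2ds<\infty$ almost surely both for this process and for Brownian $U$. Then the law of $U$ on $[0,t]$ is equivalent to Wiener measure, with density

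$$\exp\Big(\int_0^t a_s\,dU_s-\tfrac12\int_0^t a_s^2\,ds\Big) \tag{4}$$

(Liptser and Shiryaev, 2001, Theorem 7.7). We apply this conditionally on $\omega$.

Second, a continuous local martingale $M$ with $M_0=0$ is a Brownian motion run on the clock of its quadratic variation $[M]$ (Revuz and Yor, 1999, Section V.1). It therefore converges when $[M]_\infty<\infty$, and for every $\epsilon>0$,

$$\sup_t\big(|M_t|-\epsilon[M]_t\big)<\infty\quad\text{almost surely.} \tag{5}$$

## 3 Results

### 3.1 How much evidence does mistuning remove?

Define

$$S_t=\int_0^tE_s\,ds,\qquad P_t=\sigma^{-2}+\int_0^tE_s^2\,ds,\qquad V_t=\int_0^tE_s\,dU_s,$$

$$\Pi_t=\frac{S_t^2}{P_t},\qquad J_t=t-\Pi_t,\qquad X_t=U_t-\frac{S_tV_t}{P_t}.$$

We call $\Pi_t$ the *persistence* of the activity and $J_t$ the *effective viewing time*.

**Theorem 1.** *Let $\beta\sim N(0,\sigma^2)$. The following hold for every circuit.*

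*(a) On $\mathcal F_t$, $d\Pr_\mu/d\Pr_0=\exp(\mu X_t-\mu^2J_t/2)$. Under $\Pr_\mu$, the process $M=X-\mu J$ is a continuous martingale with quadratic variation $J$.*

*(b) Under $\Pr_\mu$, the conditional variance of $Y_t$ given $\mathcal F_t$ is $\Pi_t$.*

*(c) For $\mu\neq0$, every reaction time readout with error rate $\alpha$ and finite mean time satisfies*

$$\langle\tau\rangle\ \ge\ T_0(\alpha)+\langle\Pi_\tau\rangle . \tag{6}$$

*Equality holds if it stops when $|X|$ first reaches a fixed threshold and reports the sign of $X$.*

*Proof.* Multiply the density (4), with $a=\mu+\beta E$, by the Gaussian density of $\beta$. The exponent is

$$\mu U_t-\tfrac12\mu^2t+\beta(V_t-\mu S_t)-\tfrac12\beta^2P_t .$$

Thus, under $\Pr_\mu$ and given $\mathcal F_t$,

$$\beta\sim N\Big(\frac{V_t-\mu S_t}{P_t},\frac1{P_t}\Big). \tag{7}$$

Since $Y_t=U_t-\beta S_t$, this proves (b). Integrating over $\beta$ gives the density

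$$(\sigma^2P_t)^{-1/2}\exp\Big(\mu U_t-\tfrac12\mu^2t+\frac{(V_t-\mu S_t)^2}{2P_t}\Big).$$

Dividing by its value at $\mu=0$ gives the likelihood ratio in (a).

With $\gamma=1-SE/P$, direct differentiation gives

$$dX=\gamma\Big(dU-\frac{EV}{P}\,dt\Big),\qquad dJ=\gamma^2dt. \tag{8}$$

So $[M]=J$. The likelihood ratio $Z=d\Pr_{\mu+1}/d\Pr_\mu=e^{M-J/2}$ is a $\Pr_\mu$-martingale, and Itô's formula gives $dM=dZ/Z$. Hence $M$ is a local martingale. It is a true martingale because $J_t\le t$.

For (c), optional stopping shows that the relative entropy of $\Pr_\mu$ with respect to $\Pr_{-\mu}$ on $\mathcal F_\tau$ is

$$\langle2\mu X_\tau\rangle_\mu=2\mu^2\langle J_\tau\rangle_\mu .$$

This is at least the relative entropy between the two distributions of the choice. Average over the two signs and use the joint convexity of relative entropy to obtain

$$2\mu^2\langle J_\tau\rangle\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha},$$

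which is (6). For the threshold readout, the likelihood ratio at $\tau$ is a function of the choice and the two error rates coincide. Both inequalities are then equalities. ∎

To interpret $\Pi_t$, let $\vartheta$ be the angle in $L^2[0,t]$ between the activity and a constant, and put $\Lambda=\sigma^2\int_0^tE_s^2ds$. Then

$$\Pi_t=t\,\cos^2\vartheta\;\frac{\Lambda}{1+\Lambda}.$$

The factor $\cos^2\vartheta$ equals 1 for a plateau, $3/4$ for a ramp, and 0 for an oscillation with zero mean.

*Summary:* With its best readout, every circuit behaves as a drift-diffusion process whose clock has fallen behind by $\Pi_t$. This holds at all times and accuracies.

### 3.2 Can any mechanism relax the fine-tuning requirement?

We first ask the circuit to follow the integral $Y$ when the stimulus is pure noise. Let $\|\cdot\|$ be the norm of $L^2[0,T]$, and define the relative error $\varepsilon$ by

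$$\varepsilon^2=\frac{\langle\|E-Y\|^2\rangle_0}{\langle\|Y\|^2\rangle_0},\qquad \langle\|Y\|^2\rangle_0=\frac{T^2}2 .$$

**Theorem 2.** *Let $\beta\sim N(0,\sigma^2)$ and $\mu=0$. Every circuit has $\varepsilon\ge\min(1,\sigma T)/7$. As $\sigma T\to0$, the infimum of $\varepsilon$ over circuits is asymptotic to $\sigma T/\sqrt6$, and so is the error of the linear integrator.*

*Proof.* Theorem 1(b) and the Cauchy–Schwarz inequality give

$$\frac{\varepsilon^2T^2}{2}\ge\Big\langle\int_0^T\Pi_t\,dt\Big\rangle\ge\Big\langle\frac{\|S\|^2}{P_T}\Big\rangle\ge\frac{\langle\|S\|\rangle^2}{\langle P_T\rangle}. \tag{9}$$

Put $\bar Y_t=\int_0^tY_s\,ds$, which is Gaussian with variance $t^3/3$. By Jensen's inequality,

$$\langle\|\bar Y\|\rangle\ge\Big(\int_0^T\langle|\bar Y_t|\rangle^2dt\Big)^{1/2}=\frac{T^2}{\sqrt{6\pi}} .$$

We also have $\|S-\bar Y\|\le T\|E-Y\|/\sqrt2$ and $\langle P_T\rangle\le\sigma^{-2}+(1+\varepsilon)^2T^2/2$. Substituting in (9),

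$$\frac1{\sqrt{6\pi}}\le\frac\varepsilon2+\varepsilon\sqrt{\frac1{2\sigma^2T^2}+\frac{(1+\varepsilon)^2}4}.$$

The left side exceeds $0.23$. If $\varepsilon\le\min(1,\sigma T)/7$, the right side is below $0.21$. This proves the first claim.

Next take a sequence of circuits with $\sigma T\to0$ and $\varepsilon/(\sigma T)$ bounded. Then $\sigma^2P_T\to1$ and $\|S-\bar Y\|/T^2\to0$ in probability. The law of $\|\bar Y\|^2/T^4$ is fixed and has mean $1/12$. Fatou's lemma, applied to the third expression in (9), gives $\liminf\varepsilon^2/(\sigma T)^2\ge1/6$.

For the linear integrator, $\langle(E_t-Y_t)^2\rangle=\int_0^t\langle(e^{\beta s}-1)^2\rangle\,ds\sim\sigma^2t^3/3$. Hence $\varepsilon^2\sim\sigma^2T^2/6$. ∎

### 3.3 Analysis: Fidelity and decision performance

Theorem 2 rules out following the fluctuations of pure noise for long. A circuit might still produce the correct ramp when a stimulus is present. Our main result bounds the performance of any circuit that does so.

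**Theorem 3.** *Let $\beta$ have a piecewise continuous density $\psi$ that is bounded by a multiple of some centered Gaussian density. If a circuit has fidelity at least $f\in(0,1]$, then for every $\mu\ne0$,*

$$\eta_{\rm CD}\le1-\tfrac34f,\qquad\eta_{\rm RT}\le1-\tfrac34f .$$

*For $f=1$, this remains true with $\limsup$ in place of $\liminf$ in (3).*

The hypothesis covers any Gaussian, and also a uniform distribution on an arbitrarily short interval.

Write $\eta=1-3f/4$, and write $\Pr^\psi_\nu$ for the law at strength $\nu$ under this prior. Choose $\sigma$ so that $\psi/\phi$ is bounded, where $\phi$ is the $N(0,\sigma^2)$ density, and define $P$, $J$ and $X$ with this $\sigma$. Every $\Pr_\nu$-null event is then $\Pr^\psi_\nu$-null.

#### 3.3.1 Two estimates on single trials

**Lemma 1.** *For $\nu\ne0$, $\Pr^\psi_\nu$-almost surely,*

$$\limsup_{L\to\infty}\frac1{\log L}\int_1^L\frac{J_T}{T}\,\frac{dT}T\le\eta .$$

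*If $f=1$, then also $\limsup_{T\to\infty}J_T/T\le1/4$.*

*Proof.* Completing the square shows that

$$J_T=\min_v\Big\{\int_0^T(1-vE_t)^2dt+\frac{v^2}{\sigma^2}\Big\}.$$

Choose $v=3/(2\nu T)$, and set

$$a_T=\frac{2S_T}{\nu T^2},\qquad b_T=\frac3{\nu T^3}\int_0^TtE_t\,dt .$$

Since $3\int_0^TE_t^2dt/(\nu^2T^3)=D_T+2b_T-1$, expansion gives

$$\frac{J_T}T\le\frac14+\frac34D_T+\frac32(b_T-a_T)+\frac9{4\sigma^2\nu^2T^3}. \tag{10}$$

By Cauchy–Schwarz, $|a_T-1|$ and $|b_T-1|$ are at most $2\sqrt{D_T}$. Both are therefore bounded for $T\ge1$, and both tend to 0 if $f=1$. Differentiation gives

$$b_T-a_T=T\frac d{dT}\Big(\frac{a_T}2-\frac{b_T}3\Big).$$

The integral of this term against $dT/T$ is thus bounded. Averaging (10) proves the lemma. ∎

**Lemma 2.** *Fix $\nu\ne0$, $\nu'\in\mathbb R$ and $\epsilon>0$. Under $\Pr^\psi_\nu$ there is an almost surely finite $K$ such that, for all $t$,*

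$$\log\frac{d\Pr^\psi_{\nu'}}{d\Pr^\psi_\nu}\Big|_{\mathcal F_t}\ \ge\ -\Big(\frac{(\nu'-\nu)^2}2+\epsilon\Big)J_t-K .$$

*Proof.* Let $Q_t(\nu')$ be the mean of $\psi/\phi$ under the posterior (7) at strength $\nu'$. With $M=X-\nu J$, Theorem 1 shows that the likelihood ratio equals

$$\exp\Big((\nu'-\nu)M_t-\frac{(\nu'-\nu)^2}2J_t\Big)\frac{Q_t(\nu')}{Q_t(\nu)} .$$

Equation (5) controls $M$, and $Q_t(\nu)$ is bounded. It remains to show that $\inf_tQ_t(\nu')>0$.

Since $f>0$, we have $\liminf P_t/t^3>0$. Hence $|S_t|/P_t\le\sqrt{t/P_t}\to0$. The posterior mean is

$$\frac{V_t-\nu'S_t}{P_t}=\beta-\frac\beta{\sigma^2P_t}+(\nu-\nu')\frac{S_t}{P_t}+\frac1{P_t}\int_0^tE_s\,dB_s ,$$

which tends to the true $\beta$ by (5). The posterior variance tends to 0.

Almost surely, $\psi/\phi$ is bounded below by a positive constant on some open interval around $\beta$. The posterior mass of that interval is positive, continuous in $t$, and tends to 1. So $\inf_tQ_t(\nu')>0$. ∎

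#### 3.3.2 Controlled duration task

We compare both alternatives with a weak stimulus $\nu$, where $0<\nu<\mu$. Fix $\epsilon>0$.

Since $0\le J_T/T\le1$, Lemma 1 and the reverse Fatou lemma give a sequence $T\to\infty$ along which the $\Pr^\psi_\nu$-mean of $J_T/T$ is at most $\eta+\epsilon/2$. Let $K$ be the larger of the two variables in Lemma 2 for $\nu'=\pm\mu$. By Markov's inequality, the event

$$\mathcal A_T=\{J_T\le(\eta+\epsilon)T,\ K\le\epsilon T\}$$

has probability bounded away from zero for large $T$ in this sequence. If $f=1$, its probability tends to 1 along all $T$.

The two error probabilities of any readout sum to at least the $\Pr^\psi_\nu$-mean of the smaller of the ratios $d\Pr^\psi_{\pm\mu}/d\Pr^\psi_\nu$. Therefore

$$2\alpha^*(T)\ge{\Pr}^\psi_\nu(\mathcal A_T)\,\exp\Big\{-\Big(\frac{(\mu+\nu)^2}2+\epsilon\Big)(\eta+\epsilon)T-\epsilon T\Big\}.$$

Take logarithms and let $T\to\infty$. Letting $\epsilon$ and $\nu$ tend to 0 gives $\eta_{\rm CD}\le\eta$.

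#### 3.3.3 Reaction time task

We first show that an accurate readout must wait until $J$ is large. Fix $\epsilon>0$, and define $\ell$ by $\alpha=e^{-(2\mu^2+3\epsilon)\ell}$. Apply Lemma 2 with $\nu=\mu$ and $\nu'=-\mu$. When $J_\tau<\ell$ and $K\le\epsilon\ell$, the likelihood ratio at $\tau$ is at least $e^{-(2\mu^2+2\epsilon)\ell}$.

A choice that is correct under $\mu$ is an error under $-\mu$, and each error probability is at most $2\alpha$. Hence

$${\Pr}^\psi_\mu(J_\tau<\ell)\le2\alpha+2\alpha e^{(2\mu^2+2\epsilon)\ell}+{\Pr}^\psi_\mu(K>\epsilon\ell).$$

The right side tends to 0 as $\ell\to\infty$, uniformly over readouts. The same holds under $-\mu$. Put $\rho(\ell)=\inf\{t:J_t\ge\ell\}$. For any fixed $H\ge1$, we obtain

$$\frac{T^*(\alpha)}\ell\ge\Big\langle\min\Big(\frac{\rho(\ell)}\ell,H\Big)\Big\rangle-o(1). \tag{11}$$

To bound the right side, let $\tilde J_t=\max(J_t,t/H)$. Then $\min(\rho(\ell),H\ell)$ is the length of the set $\{t:\tilde J_t<\ell\}$. For $H\le t\le L$ we have $1\le\tilde J_t\le L$, so Fubini's theorem gives

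$$\int_1^L\min\Big(\frac{\rho(\ell)}\ell,H\Big)\frac{d\ell}\ell\ \ge\ \int_H^L\Big(\frac1{\tilde J_t}-\frac1L\Big)dt\ \ge\ \int_H^L\frac t{\tilde J_t}\,\frac{dt}t-1 .$$

Divide by $\log L$. By Lemma 1 and Jensen's inequality for $y\mapsto1/y$, the lower limit is almost surely at least $1/(\eta+1/H)$.

Fatou's lemma and (11) now give $\limsup_{\alpha\to0}T^*(\alpha)/\ell\ge1/(\eta+1/H)$. Since $T_0(\alpha)\sim(1+3\epsilon/(2\mu^2))\,\ell$, letting $H\to\infty$ and $\epsilon\to0$ proves $\eta_{\rm RT}\le\eta$.

If $f=1$, then $\liminf\rho(\ell)/\ell\ge4$ almost surely, and (11) gives the bound along all $\alpha\to0$. This completes the proof of Theorem 3. ∎

*Summary:* Along a ramp, a suitable feedback error imitates a change of stimulus up to a residual with one quarter of its energy. Only that residual helps the decision.

### 3.4 A circuit that attains the bound

**Theorem 4.** *For each $f\in(0,1]$ there is a circuit, built without knowledge of $\mu$ or of the law of $\beta$, with the following properties.*

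*(a) For each evidence path $Y$, its activity is the same for every real $\beta$.*

*(b) For $\mu\ne0$, $D_T\to1-f$ almost surely. If $f=1$, then $E_t/t\to\mu$.*

*(c) For $\mu\ne0$, both efficiencies are at least $\eta=1-3f/4$. In the reaction time task, a fixed threshold on $|E|$ achieves this.*

The circuit estimates the stimulus and the feedback error together by least squares. Because the estimate determines the next activity, the two unknowns could become impossible to separate. The circuit prevents this by falling silent whenever its effective viewing time lags.

The activity takes a constant value $e_n$ on $(n-1,n]$. The drive over that step is $u_n=\mu+\beta e_n+\xi_n$, with independent $\xi_n\sim N(0,1)$. Taking sums over $k\le n$, define

$$s_n=\sum e_k,\qquad p_n=\sum e_k^2,\qquad j_n=n-\frac{s_n^2}{p_n},\qquad x_n=\sum u_k-\frac{s_n}{p_n}\sum e_ku_k .$$

Let $\chi_n=\lfloor nf\rfloor-\lfloor(n-1)f\rfloor$, which equals 1 on a fraction $f$ of the steps and 0 on the rest. Let $h_n=\eta n-n^{3/4}$. Set $e_1=1$ and

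$$e_{n+1}=\begin{cases}\chi_{n+1}\,(n+1)\,x_n/j_n&\text{if }j_n\ge h_n\text{ and }|x_n|<nj_n,\\ 0&\text{otherwise.}\end{cases} \tag{12}$$

Note that $|e_n|\le n^2$. We prove Theorem 4 in five steps.

*Step 1: The mistuning cancels.* Substituting for $u_k$ gives

$$x_n=\mu j_n+m_n,\qquad m_n=\sum\xi_k-\frac{s_n}{p_n}\sum e_k\xi_k .$$

No term contains $\beta$, so (a) follows by induction.

*Step 2: The remaining noise is a martingale.* Put $z_n=p_n^{-1/2}\sum e_k\xi_k$, so that $z_1=\xi_1$. For $n\ge2$, put

$$\zeta_n=\frac{\sqrt{p_{n-1}}\,\xi_n-e_nz_{n-1}}{\sqrt{p_n}},\qquad w_n=\frac{p_{n-1}-s_{n-1}e_n}{\sqrt{p_{n-1}p_n}} .$$

We have $j_1=m_1=0$, and direct substitution gives

$$j_n-j_{n-1}=w_n^2,\qquad m_n-m_{n-1}=w_n\zeta_n. \tag{13}$$

By (12) and (13), $e_n$ and $w_n$ are functions of $\zeta_2,\dots,\zeta_{n-1}$. Moreover, $(z_n,\zeta_n)$ is a rotation of $(z_{n-1},\xi_n)$ through an angle determined by those same variables.

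Rotations preserve the standard Gaussian law. By induction, $z_n,\zeta_2,\dots,\zeta_n$ are therefore independent standard normals. Hence, for every real $\lambda$,

$$\exp(\lambda m_n-\lambda^2j_n/2) \tag{14}$$

is a martingale with mean 1 in the filtration of the $\zeta_n$.

*Step 3: The effective viewing time never lags far.* We claim that $j_n\ge h_n-1$ on every trial. This holds for $n=1$, and $h_{n+1}\le h_n+1$. If $j_n\ge h_n$, the claim passes to $n+1$ because $j$ is nondecreasing. Otherwise $e_{n+1}=0$, so $j_{n+1}=j_n+1$, and it passes again.

Markov's inequality applied to (14) now gives, for $\lambda>0$ and either sign,

$$\Pr(\pm m_n\ge\lambda j_n)\le e^{-\lambda^2(h_n-1)/2}. \tag{15}$$

With $\lambda=|\mu|$, this bounds the error rate of reporting the sign of $x_n$ at $n=\lfloor T\rfloor$. Thus $\eta_{\rm CD}\ge\eta$.

*Step 4: The forced silences end.* Let $N$ be the last $n$ with $|m_n|\ge n^{-1/3}j_n$. By (15), $N$ is finite and has finite moments of all orders. For $k\ge N+2$, the value $e_k$ is either 0 or $\chi_kk(\mu+\delta_k)$, with $|\delta_k|<(k-1)^{-1/3}$.

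Let $q(y)=\max(2y-y^2,0)$. Then

$$\frac{s_n^2}{p_n}=\max_v\sum(2ve_k-v^2e_k^2)\le\sup_v\sum q(ve_k).$$

We use three properties of $q$.

- It takes values in $[0,1]$ and has total variation 2.
- It satisfies $|q(y+y\delta)-q(y)|\le8|\delta|$. For $|\delta|\le1/2$, only $0\le y\le4$ matters and $q$ is 2-Lipschitz. For larger $|\delta|$ the bound is immediate.
- Its mean over any interval with an endpoint at 0 is at most $3/4$. Indeed, it vanishes for $y\le0$, and its mean over $[0,z]$ is $z-z^2/3$ for $z\le2$ and $4/(3z)$ for $z>2$.

Consequently, uniformly in $v$,

$$\begin{aligned}\sum q(ve_k)&\le N+\sum\chi_k\,q(v\mu k)+O(n^{2/3})\\ &\le N+f\int_0^nq(v\mu t)\,dt+O(n^{2/3})\ \le\ N+\tfrac34fn+O(n^{2/3}).\end{aligned}$$

The constants depend only on $\mu$. The second inequality uses summation by parts, since the partial sums of $\chi_k-f$ lie in $(-1,0]$.

We conclude that $j_n\ge\eta n-N-O(n^{2/3})$. For a suitable constant $C=C(\mu)$, both conditions in (12) therefore hold for all $n\ge CN^2$. From then on,

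$$e_{n+1}=\chi_{n+1}(n+1)\big(\mu+O(n^{-1/3})\big). \tag{16}$$

Since $\sum_{k\le n}(1-\chi_k)k^2=(1-f)n^3/3+O(n^2)$, this proves (b).

*Step 5: The reaction time task.* Stop at the first $n$ with $|e_n|\ge\theta$, and report the sign of $e_n$. We take $\mu>0$, as the other sign is treated in the same way. The gaps between steps with $\chi_n=1$ are bounded, and $\langle N^2\rangle<\infty$. So (16) gives

$$\langle\tau\rangle\le(1+o(1))\,\theta/\mu\qquad(\theta\to\infty).$$

An error requires $e_{n+1}\le-\theta$ for some $n$, and hence $n+1\ge\sqrt\theta$. By Step 3, it then requires

$$x_n\le-\frac{\theta j_n}{n+1}\le-(\eta-o(1))\,\theta .$$

The process $e^{-2\mu x_n}$ is the martingale (14) with $\lambda=-2\mu$. The maximal inequality therefore bounds the error rate by $\exp(-2\mu\theta(\eta-o(1)))$.

An error rate of at most $\alpha$ is thus reached in mean time at most $(1+o(1))\log(1/\alpha)/(2\mu^2\eta)$. Comparing with (1) gives $\eta_{\rm RT}\ge\eta$. ∎

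*Summary:* For the priors of Theorem 3, the best efficiency at fidelity $f$ is exactly $1-3f/4$ in both tasks. Tolerating all values of $\beta$ costs no more than tolerating an arbitrarily short interval.

### 3.5 Limitations of two familiar designs

Call a circuit *order-preserving* if $\mathcal E_t(U,\omega)\ge\mathcal E_t(U',\omega)$ whenever $U-U'$ is nondecreasing, so that more drive never lowers the activity. The ratchet has this property. So does overdamped motion on a smooth one-dimensional energy surface.

A second design lets the activity represent the log odds of the choice (Gold and Shadlen, 2007; Beck et al., 2008). By Theorem 1, the log odds are $2|\mu|X_t$.

**Theorem 5.** *(a) Suppose a circuit is order-preserving. Suppose also that at $\beta=0$ it satisfies $E_t/t\to G(\mu)$ almost surely for each $\mu$, where $G(\mu)\to\pm\infty$ as $\mu\to\pm\infty$. Then for every $\beta\ne0$ and every $\mu$, the probability that $E_t/t$ has a finite nonzero limit is zero.*

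*(b) Let $\beta\sim N(0,\sigma^2)$. Suppose $E_t=\varphi(X_t)$, where $\varphi$ is twice continuously differentiable and $|\varphi(x)|\to\infty$ as $|x|\to\infty$. Then for every $\mu\ne0$, $J_\infty<\infty$ almost surely. The error rates of all readouts, at all durations, are bounded below by a positive constant.*

*Proof.* (a) If $E_t/t$ has a finite nonzero limit, the drift $\mu+\beta E_t$ tends to $+\infty$ or $-\infty$. Consider the first case, since the second is symmetric. For positive integers $\nu$ and $k$, put

$$U^{\nu,k}_t=\nu t+B_t-k\min(t,k).$$

For each $\nu$, local boundedness of $E$ gives a $k$ for which $U-U^{\nu,k}$ is nondecreasing. Thus $E_t\ge\mathcal E_t(U^{\nu,k},\omega)$.

By the Cameron–Martin theorem, the law of $U^{\nu,k}$ on $[0,\infty)$ is equivalent to that of $\nu t+B_t$. So $\mathcal E_t(U^{\nu,k},\omega)/t\to G(\nu)$ almost surely, simultaneously for all $\nu$ and $k$. Hence $\liminf E_t/t\ge G(\nu)$ for every $\nu$, which contradicts a finite limit.

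(b) Put $\Gamma=P-SE=P\gamma$, so that $d\Gamma=-S\,dE$. By (8) and Itô's formula, every term of $dE$ contains the factor $\gamma=\Gamma/P$. Thus $d\Gamma=\Gamma\,dA$ for a continuous semimartingale $A$. It follows that $\Gamma$ is $\sigma^{-2}$ times a stochastic exponential, so $S_tE_t<P_t$ for all $t$.

If $J_\infty=\infty$, then $X_t/J_t\to\mu$ by (5), so $E_t$ tends to $+\infty$ or $-\infty$. Take the first case, as the second is symmetric. Eventually $E$ and $S$ are positive, and

$$\frac d{dt}\frac PS=\frac{E\,(SE-P)}{S^2}<0 .$$

Then $E<P/S$ is bounded above, a contradiction.

So $J_\infty<\infty$ and $X$ converges. The variable $Z=\inf_te^{-2\mu X_t}$ therefore lies in $(0,1]$. For any readout, the two error probabilities sum to at least $\langle\min(1,e^{-2\mu X_\tau})\rangle_\mu\ge\langle Z\rangle_\mu>0$. ∎

## 4 Discussion

Cain et al. (2011) found that partial protection against mistuning is cheap, and suspected that protection is never free. In their model of mistuning, we have shown that a ramp can be protected completely, and that the asymptotic cost is exactly three quarters of the evidence. This is consistent with their simulations. By Theorem 5(a), a mistuned ratchet does not sustain a ramp, so it does not provide complete protection.

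Other limits on neural memory concern different resources. Burak and Fiete (2012) bound the diffusion caused by spiking noise. Hendler et al. (2026) study how weight noise limits the decoding of a static population response. Qian and Pehlevan (2026) trade activity cost against sensitivity to process noise. We know of no earlier bound on the cost of feedback mistuning for decisions that holds for arbitrary mechanisms.

Several of our ideas come from statistics and adaptive control. The number four is the classical variance inflation of an intercept when a linear trend is also fitted. Here the regressor is the circuit's own activity, which depends on past noise and can be chosen strategically. Theorems 3 and 4 determine what that freedom is worth. The variables $\zeta_n$ are the recursive residuals of Brown et al. (1975). Forcing an informative action when information lags is a standard device (see Keskin and Zeevi, 2014). Theorem 5(b) is an instance of incomplete learning, as studied by Lai and Robbins (1982) and Harrison et al. (2012).

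The optimal circuit has a distinctive signature. For $f=1$, the coefficient of $u_k$ in $e_{n+1}$ approaches $4-6k/n$, so the most recent third of the drive receives negative weight. The circuit attributes a late rise in its drive to excess feedback and corrects for it. This kernel is twice one that Lévy (1957) used to build a Brownian motion carrying less information than the one that drives it.

The results have definite limits. The factor of four is asymptotic, and at ordinary accuracies the applicable statement is Equation (6). The circuit of Theorem 4 uses exact auxiliary sums and is protected only against the single parameter $\beta$. It shows that the bound is sharp, and we do not offer it as a biological model.

The assumptions also show how a circuit could avoid the cost. It could keep a copy of the evidence that its own feedback never touches. It could store the integral in activity that is intermittent, or that oscillates about baseline, as Park et al. (2023) advocate on other grounds. Reducing the spread of the mistuning, by learning across trials or by lowering the gain, postpones the loss without changing its limit. Whenever a sustained ramp returns to the input through an uncertain weight, three quarters of the evidence is eventually lost.

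## References

Beck JM, Ma WJ, Kiani R, et al. (2008) Probabilistic population codes for Bayesian decision making. *Neuron* 60:1142–1152.

Bogacz R, Brown E, Moehlis J, Holmes P, Cohen JD (2006) The physics of optimal decision making. *Psychol Rev* 113:700–765.

Brown RL, Durbin J, Evans JM (1975) Techniques for testing the constancy of regression relationships over time. *J R Stat Soc B* 37:149–192.

Burak Y, Fiete IR (2012) Fundamental limits on persistent activity in networks of noisy neurons. *Proc Natl Acad Sci USA* 109:17645–17650.

Cain N, Barreiro AK, Shadlen M, Shea-Brown E (2011) Neural integrators for decision making: A favorable tradeoff between robustness and sensitivity. arXiv:1111.6573.

Gold JI, Shadlen MN (2007) The neural basis of decision making. *Annu Rev Neurosci* 30:535–574.

Goldman MS, Levine JH, Major G, Tank DW, Seung HS (2003) Robust persistent neural activity in a model integrator with multiple hysteretic dendrites per neuron. *Cereb Cortex* 13:1185–1195.

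Gu J, Lim S (2022) Unsupervised learning for robust working memory. *PLoS Comput Biol* 18:e1009083.

Harrison JM, Keskin NB, Zeevi A (2012) Bayesian dynamic pricing policies: Learning and earning under a binary prior distribution. *Manage Sci* 58:570–586.

Hendler O, Segev R, Shamir M (2026) Limits of optimal decoding under synaptic coarse-tuning. arXiv:2602.21758.

Keskin NB, Zeevi A (2014) Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Oper Res* 62:1142–1167.

Koulakov AA, Raghavachari S, Kepecs A, Lisman JE (2002) Model for a robust neural integrator. *Nat Neurosci* 5:775–782.

Lai TL, Robbins H (1982) Iterated least squares in multiperiod control. *Adv Appl Math* 3:50–73.

Lévy P (1957) Fonctions aléatoires à corrélation linéaire. *Illinois J Math* 1:217–258.

Lim S, Goldman MS (2013) Balanced cortical microcircuitry for maintaining information in working memory. *Nat Neurosci* 16:1306–1314.

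Liptser RS, Shiryaev AN (2001) *Statistics of Random Processes I*, 2nd ed. Springer.

Moreau L, Sontag E (2003) Balancing at the border of instability. *Phys Rev E* 68:020901.

Park IM, Ságodi Á, Sokół PA (2023) Persistent learning signals and working memory without continuous attractors. arXiv:2308.12585.

Qian W, Pehlevan C (2026) Efficiency and robustness partition the solution space for memory in recurrent networks. arXiv:2610.04697.

Revuz D, Yor M (1999) *Continuous Martingales and Brownian Motion*, 3rd ed. Springer.

Seung HS (1996) How the brain keeps the eyes still. *Proc Natl Acad Sci USA* 93:13339–13344.

Wald A (1947) *Sequential Analysis*. Wiley.
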